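# Solving the MAXCUT relaxation in randomized Õ(m + n/ε³) time, with an application to graph coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give randomized algorithms for the semidefinite relaxations of MAXCUT and graph coloring on graphs with $n$ vertices and $m$ edges. For MAXCUT with positive weights, we compute feasible primal and dual solutions with relative gap $\epsilon$ in time
$$\tilde O\big(m+\min\{m^{3/4}n^{1/4}\epsilon^{-3/2},\ n\epsilon^{-3}\}\big).$$
For coloring, we reach additive gap $\epsilon$ in time $\tilde O(m\epsilon^{-2}+m^{3/4}n^{1/4}\epsilon^{-5/2})$. The bounds hold with high probability, count operations on real numbers, and hide logarithmic factors, including logarithms of the weight ratio. Iyengar, Phillips and Stein [12] obtained $\tilde O(n^2m/\epsilon)$ for both problems, and Lee and Padmanabhan [19] obtained $\tilde O(m\epsilon^{-7/2})$ for MAXCUT. Our two algorithms share one subroutine, most of whose steps read only $\tilde O(n)$ sampled edges.

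## 1 Introduction

The MAXCUT algorithm of Goemans and Williamson [9] and the coloring algorithm of Karger, Motwani and Sudan [16] spend most of their time solving a semidefinite program (SDP). Both programs optimize over
$$\mathcal E=\{X\in\mathbf R^{n\times n}: X\succeq0,\ \operatorname{diag}(X)=\mathbf 1\}.$$
Iyengar, Phillips and Stein [12] treated them together as packing problems. We keep that view and study
$$\min_{X\in\mathcal E}\ \max_{1\le t\le M}\ (Q_t\bullet X-c_t),\tag{1}$$
where each $Q_t\succeq0$ is the Laplacian of a signed graph of total weight one, and $c_t\in[0,4]$. MAXCUT is the case $M=1$. In coloring, each $Q_t$ is a single edge.

Klein and Lu [17] solved both relaxations in $\tilde O(nm)$ time for fixed $\epsilon$. The main theorem of [12] gives a primal-dual pair after $O(\epsilon^{-1}n\log n)$ matrix exponentials, for a total time of $\tilde O(n^2m/\epsilon)$. Arora and Kale [4], together with a reduction of Trevisan [27], made the MAXCUT time nearly linear in $m$.

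The best published bound of this kind that we know is $\tilde O(m\epsilon^{-7/2})$, due to Lee and Padmanabhan [19]. After sparsification it becomes $\tilde O(m+n\epsilon^{-11/2})$. The same exponent $7/2$ appears in the box-spectraplex solver of Jambulapati and Tian [13]. The positive SDP solver of [2] takes at least $\epsilon^{-2}$ iterations, each with a sketch of dimension $\epsilon^{-2}$. For coloring, running multiplicative weights over the edges, with [19] as an oracle, leads to the exponent $11/2$.

We prove the following.

(a) The MAXCUT SDP can be solved to relative error $\epsilon$ in time $\tilde O(m+\min\{m^{3/4}n^{1/4}\epsilon^{-3/2},n\epsilon^{-3}\})$ (Theorem 3). This is $\tilde O(m)$ whenever $\epsilon\ge(n/m)^{1/3}$. The duality gap is in fact at most $\epsilon$ times the weight that the relaxation leaves uncut.

(b) Problem (1) with $m$ edges in all, and hence the coloring SDP, can be solved to additive error $\epsilon$ in time $\tilde O(m\epsilon^{-2}+m^{3/4}n^{1/4}\epsilon^{-5/2})$ (Theorem 4). This is $\tilde O(m\epsilon^{-2})$ whenever $m\ge n\epsilon^{-2}$.

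(c) Both results come from a reduction to unconstrained, strongly convex problems in only $n$ variables (Theorem 2). We solve these by sampling edges (Theorem 5). Compared with multiplying by the whole Laplacian at every step, sampling saves the factor $(m/n)^{1/4}$ in (a) and (b).

In each case the output consists of explicit unit vectors and a dual solution, and it is correct with high probability.

Several ingredients are borrowed. Growing a factorization one column at a time is used in [6, 11, 15], and Mei et al. [20] showed that local optima of rank $O(1/\epsilon)$ suffice for MAXCUT. The exponential potential of Section 5 is standard for packing problems [22]. Traces of resolvent powers serve as potentials in [3, 5], and Laplacian solvers are used inside an SDP algorithm in [21]. Section 6 adapts variance reduction [14] in the manner of Garber et al. [8], who obtained the exponent $3/4$ for eigenvectors, and samples by leverage scores as in [1, 24]. The step that connects these tools is an application of Stein's identity [26]. It shows that one nonlinear solve with a Gaussian right-hand side has a constant chance of improving either the primal solution or a potential of the entire dual spectrum.

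Unlike the method of [12], ours is randomized, and we have not optimized its logarithmic factors. Up to such factors, it is at least as fast as [12] when $\epsilon\ge n^{-4}$ for MAXCUT and when $\epsilon\ge n^{-4/3}$ for coloring. For very small $\epsilon$, interior point methods (see [23] for recent work) remain preferable. We do not treat the Shannon-capacity problem discussed in [12].

Section 2 fixes notation and defines the common subproblem. Section 3 reduces MAXCUT to it, and Section 4 solves it. Section 5 treats coloring, and Section 6 gives the sampling solver. The analysis of the procedure of Section 4 is in Appendix A.

## 2 Notation and definitions

We write $A\bullet B=\operatorname{Tr}(AB)$, $|v|$ for the Euclidean norm, and $\|v\|_P=(v^TPv)^{1/2}$. The diagonal matrices $Y,D,Z$ have entries $y_i,d_i,z_i$.

In a *signed graph*, each edge $e=\{i,j\}$, $i\ne j$, has a weight $w_e>0$ and a sign $\sigma_e=\pm1$. Define the vector $a_e$ by $a_e^Tv=v_i+\sigma_ev_j$. The *signed Laplacian* is $Q=\sum_ew_ea_ea_e^T$. Parallel edges are allowed. Isolated vertices are deleted, so $m\ge n/2$. If $X\in\mathcal E$ is the Gram matrix of unit vectors $v_1,\dots,v_n$, put
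$$\ell_e=a_e^TXa_e=|v_i+\sigma_ev_j|^2\in[0,4].$$

Arithmetic, elementary functions, and uniform and Gaussian samples have unit cost. "With high probability" means with probability at least $1-\vartheta$, for a prescribed $\vartheta$. The notation $\tilde O$ hides powers of $\log(mW/(\epsilon\vartheta))$, where $W$ is the ratio of the largest input weight to the smallest. In statements involving a positive diagonal matrix $D$, it also hides powers of $\log(\operatorname{Tr}(Q+D)/\min_id_i)$. This ratio is polynomial in $mW$ in all our applications.

An *instance* $(Q,Y,D,\lambda)$ consists of a signed Laplacian $Q$, diagonal matrices $0\preceq Y\preceq D$ with $D\succ0$, and $\lambda\in(0,1]$. An *answer* to it is one of the following.

(i) A *tilt*: a vector $u\in[-1,1]^n$ with
$$u^T(Y-Q)u-\sum_id_iu_i^4\ \ge\ \lambda^2\operatorname{Tr}(D)/\Lambda.\tag{2}$$

(ii) A *certificate*: a diagonal $Z\succeq0$ with $Y-Z\preceq Q$ and $\operatorname{Tr}Z\le\lambda\operatorname{Tr}D$.

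Here $\Lambda=\tilde O(1)$ is a parameter fixed in Section 4.

We use three published results.

**Fact 1 [24].** Given $Q$ and $\epsilon\in(0,1)$, one can find in $\tilde O(m)$ time, with high probability, a reweighted subgraph with $\tilde O(n/\epsilon^2)$ edges whose signed Laplacian satisfies $(1-\epsilon)Q\preceq Q'\preceq(1+\epsilon)Q$.

**Fact 2 [18, 25].** Given $P=Q+D$ with $D\succ0$ diagonal, one can build in $\tilde O(m)$ time, with high probability, a symmetric linear operator $N$ with $0.9P^{-1}\preceq N\preceq1.1P^{-1}$. Applying $N$ takes $\tilde O(m)$ time.

These two facts are usually stated for ordinary Laplacians. For signed ones, apply them to the double cover [10], whose Laplacian form equals $2v^TQv$ at $(v,-v)$, and restrict to such vectors.

**Fact 3 [7, Theorem 1.1 and Section 3].** Let $F$ be $\alpha'$-strongly convex on a Euclidean space, let $\gamma>2\alpha'$, and put $G_c(\phi)=F(\phi)+\frac\gamma2\|\phi-c\|^2$. Suppose that a procedure, given $c$, returns a random $\phi$ with
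$$\mathbb E\,G_c(\phi)-\min G_c\le\frac{G_c(c)-\min G_c}{4(1+2\gamma/\alpha')^{3/2}}.$$
Then $O(\sqrt{\gamma/\alpha'}\log(\gamma/(\alpha'\xi)))$ calls reduce the expected optimality gap of $F$ to $\xi$ times its initial value. Between calls, only $O(1)$ linear combinations of vectors are formed.

## 3 The SDP relaxation for MAXCUT

Let $Q$ be a signed Laplacian of total weight one, and consider the primal-dual pair
$$U^*=\min\{Q\bullet X: X\in\mathcal E\},\qquad\max\Big\{\sum_i\hat y_i:\operatorname{diag}(\hat y)\preceq Q\Big\}.\tag{3}$$

For MAXCUT take every $\sigma_e=+1$, and let $L$ be the ordinary Laplacian. Then $L\bullet X=4-Q\bullet X$ on $\mathcal E$. The vector $\hat u_i=2Q_{ii}-\hat y_i$ satisfies the usual dual constraint $\operatorname{diag}(\hat u)\succeq L$ and has value $4-\sum_i\hat y_i$. Taking $X=I$ shows that $U^*\le2\le4-U^*$. A gap of $\epsilon U^*$ in (3) therefore gives relative error at most $\epsilon$ for MAXCUT. With general signs, (3) covers every linear objective over $\mathcal E$, up to scaling and an additive constant.

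A graph search decides whether some $x\in\{\pm1\}^n$ has $a_e^Tx=0$ for all $e$. If so, $X=xx^T$ and $\hat y=0$ are optimal. Otherwise some cycle has $\prod(-\sigma_e)=-1$. Along this cycle the triangle inequality gives $\sum\sqrt{\ell_e}\ge2$, and so $\sum\ell_e\ge4/n$. We may thus assume
$$U^*\ge4/(nmW).\tag{4}$$

Our only primal operation rotates each vector toward a new coordinate axis. Given $Q$ and $X$, define
$$y_i=\tfrac12\sum_{e\ni i}w_e\ell_e,\qquad\text{so that}\quad\operatorname{Tr}Y=Q\bullet X.\tag{5}$$

**Lemma 1.** *Let $\phi\in\mathbf R^n$, and replace each $v_i$ by the unit vector $(v_i\cos\phi_i,\ \sin\phi_i)$. Then $\ell_e$ increases by at most*
$$h_e=(a_e^T\phi)^2-\tfrac12\ell_e(\sin^2\phi_i+\sin^2\phi_j).$$
*Moreover, $\sum_ew_eh_e\le\phi^T(Q-Y)\phi+\frac13\sum_iy_i\phi_i^4$.*

*Proof.* Since $2\sigma_ev_i^Tv_j=\ell_e-2$, the new value of $\ell_e$ is exactly
$$\ell_e\cos\phi_i\cos\phi_j+2-2\cos(\phi_i+\sigma_e\phi_j).$$
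The first claim follows from $2\cos\phi_i\cos\phi_j\le\cos^2\phi_i+\cos^2\phi_j$ and $2-2\cos t\le t^2$. The second follows from (5) and $\sin^2t\ge t^2-t^4/3$. ∎

**Theorem 1.** *Let $\epsilon\in(0,1)$. Answers to $\tilde O(1/\epsilon)$ instances, each with Laplacian $Q$ and $\lambda>\epsilon/8$, yield feasible solutions of (3) with $Q\bullet X\le(1+\epsilon)\sum_i\hat y_i$. The additional work is $O(m)$ per instance, and $X$ is given by unit vectors of dimension $\tilde O(1/\epsilon)$.*

*Proof.* Start with all $v_i=1\in\mathbf R^1$ and $\lambda=1/4$. In each iteration let $U=Q\bullet X$, define $Y$ by (5), and set $D=Y+(U/n)I$. Then $\operatorname{Tr}D=2U$. Obtain an answer to $(Q,Y,D,\lambda)$.

(i) If it is a tilt $u$, apply Lemma 1 with $\phi=u$. By (2), the new objective value is at most $(1-2\lambda^2/\Lambda)U$.

(ii) If it is a certificate $Z$, then $\hat y=y-z$ is dual feasible and has value at least $(1-2\lambda)U$. Stop if $\lambda\le\epsilon/4$, and otherwise halve $\lambda$.

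On stopping, $U\le(1-\epsilon/2)^{-1}\sum_i\hat y_i\le(1+\epsilon)\sum_i\hat y_i$.

By (4), there are $O(\Lambda\log(nmW))$ tilts with $\lambda=1/4$. When any later value $\lambda$ is first used, the preceding certificate shows that $U^*\ge(1-4\lambda)U\ge e^{-8\lambda}U$. Hence at most $4\Lambda/\lambda$ tilts use this value. Summing over $\lambda$ gives $\tilde O(1/\epsilon)$ iterations.

During the run we update only the $m$ numbers $\ell_e$, using the exact formula above, and store the angles. At the end, one backward pass of running products of cosines produces the vectors, at cost $O(n)$ per tilt. ∎

## 4 Computing a tilt or a certificate

Scale $Q,Y,D$ by a common factor so that $\operatorname{Tr}D=1$. We replace the quartic in (2) by a convex $C^2$ function of bounded curvature:
$$\psi(t)=\begin{cases}t^4,&|t|\le1,\\ 6t^2-8|t|+3,&|t|>1,\end{cases}\qquad\psi''(t)=12\min\{t^2,1\}.$$
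The *gain* of a vector $\phi$ is $\Gamma(\phi)=\phi^T(Y-Q)\phi-\sum_id_i\psi(\phi_i)$.

The procedure builds $Z$ in phases $\mu=1,\frac12,\frac14,\dots$, and works with the matrices
$$H=Q-Y+Z+2\mu D,\qquad K=\mu D^{1/2}H^{-1}D^{1/2}.$$
A phase starts with $H\succeq\mu D$, so that $0\prec K\preceq I$, and aims for $K\preceq\frac23I$. Its basic step draws a Gaussian vector $b$ concentrated near the top of the spectrum of $K$, and minimizes
$$F_b(\phi)=\phi^TH\phi+\sum_id_i\psi(\phi_i)-2\mu\,b^TD^{1/2}\phi.\tag{6}$$

If the penalty has little effect, the minimizer has positive gain. Otherwise we add the curvature of the penalty at the minimizer to $Z$. Although this correction is fitted to a single vector $b$, Stein's identity will show that it lowers $\operatorname{Tr}K^p$.

In Figure 1, $p$ is the least odd integer exceeding $101\ln n$. For a large absolute constant $C$, we set
$$J=\lceil\log_2(2/\lambda)\rceil,\qquad R=\lceil Cp(p+\ln(J/\vartheta))\rceil,\qquad r=\frac{\lambda}{22000\,RJ}.$$

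```
TiltOrCertify(Q, Y, D, λ)
  Z ← 0
  for μ ← 1, 1/2, ..., 2^(1−J)
    repeat R times
1     draw g ~ N(0, I), and k uniformly from {−p, ..., p}
2     b ← (2^k r)^(1/2) K^((p−1)/2) g
3     φ ← argmin F_b
4     if Γ(φ) ≥ μr/200
          return φ with each entry clipped to [−1, 1]
5     if φᵀDφ ≤ 900r
          z_i ← z_i + 12 d_i (min{φ_i², 1} + r) for all i
  return Z + (λ/2)D
```

*Figure 1: Procedure TiltOrCertify. The matrices H and K always refer to the current Z.*

The matrix $K$ is never formed. A product $Kb$ equals $D^{1/2}$ times the minimizer of (6) with the penalty omitted. Lines 2 and 3 are thus at most $p$ convex minimizations, which we carry out approximately by the method of Section 6. Appendix A proves the following.

**Theorem 2.** *With probability at least $1-\vartheta$, TiltOrCertify returns an answer, valid for any $\Lambda\ge10^7RJ$. Its running time is $\tilde O(m+m^{3/4}n^{1/4}\lambda^{-1/2})$, where $\tilde O$ also hides powers of $\log(1/\lambda)$.*

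Since $R$ grows only logarithmically in $1/\vartheta$, a union bound makes all the answers in a run correct with high probability, with one common $\Lambda=\tilde O(1)$. We can now prove the main result.

**Theorem 3.** *For every signed graph and every $\epsilon\in(0,1)$, one can compute with high probability feasible solutions of (3) with $Q\bullet X\le(1+\epsilon)\sum_i\hat y_i$, in time*
$$\tilde O\big(m+\min\{m^{3/4}n^{1/4}\epsilon^{-3/2},\ n\epsilon^{-3}\}\big).$$
*The matrix $X$ is given by unit vectors of dimension $\tilde O(1/\epsilon)$. In particular, this solves the MAXCUT SDP to relative error $\epsilon$.*

*Proof.* Apply Fact 1 with accuracy $\epsilon/5$ to obtain $Q'$, with $m'\le\min\{m,\tilde O(n/\epsilon^2)\}$ edges. The weight ratio enters Theorem 1 only through (4), which holds for $Q'$ up to a constant factor. Run that algorithm on $Q'$ with accuracy $\epsilon/5$, and divide its dual solution by $1+\epsilon/5$. The resulting pair is feasible for $Q$, and its objective ratio is at most $(1+\epsilon/5)^2/(1-\epsilon/5)\le1+\epsilon$.

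By Theorem 2, the time is
$$\tilde O\big(m+m'\epsilon^{-1}+m'^{3/4}n^{1/4}\epsilon^{-3/2}\big).$$
Since $m'^{1/4}=\tilde O(n^{1/4}\epsilon^{-1/2})$, the third term absorbs the second. The two bounds on $m'$ give the two terms of the minimum. ∎

## 5 Semidefinite relaxation of graph coloring

We first solve (1). Let $m$ be the total number of edges in $Q_1,\dots,Q_M$. The dual of (1) is
$$\max\Big\{\sum_i\hat y_i-\sum_tq_tc_t:\ q\ge0,\ \sum_tq_t=1,\ \operatorname{diag}(\hat y)\preceq\sum_tq_tQ_t\Big\}.\tag{7}$$

**Theorem 4.** *For $\epsilon\in(0,1)$, one can compute with high probability feasible solutions of (1) and (7) whose values differ by at most $\epsilon$, in time $\tilde O(m\epsilon^{-2}+m^{3/4}n^{1/4}\epsilon^{-5/2})$. The matrix $X$ is given by unit vectors of dimension $\tilde O(\epsilon^{-2})$.*

*Proof.* Let $\omega^*$ be the value of (1). Put $\beta=2\ln(2M)/\epsilon\ge1$ and
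$$\Psi=\frac1\beta\ln\sum_te^{\beta(Q_t\bullet X-c_t)},\qquad q_t=e^{\beta(Q_t\bullet X-c_t-\Psi)},\qquad Q=\sum_tq_tQ_t.$$
The entropy of $q$ is at most $\ln M$, so
$$\max_t(Q_t\bullet X-c_t)\le\Psi\le Q\bullet X-\sum_tq_tc_t+\epsilon/2.\tag{8}$$

The matrix $Q$ is a signed Laplacian with $m$ edges, whose weights $w_e$ sum to one. Define $Y$ by (5), and let $d_i=2Q_{ii}+1/n$. Then $0\preceq Y\preceq D$ and $\operatorname{Tr}D=5$. Start with all $v_i=1$ and $\lambda=1$. In each iteration recompute these quantities and obtain an answer to $(Q,Y,D,\lambda)$.

(a) If it is a tilt $u$, apply Lemma 1 with $\phi=u/\sqrt{5\beta}$. Each $h_e$ is a difference of two numbers in $[0,2(\phi_i^2+\phi_j^2)]$. Hence $\beta|h_e|\le1$ and $h_e^2\le8(\phi_i^4+\phi_j^4)$.

Let $\bar h_t$ be the weighted average of $h_e$ over the edges of $Q_t$. It bounds the increase of $Q_t\bullet X$. We use $e^s\le1+s+s^2$ for $|s|\le1$, then Jensen's inequality, Lemma 1 and (2). The change in $\Psi$ is at most
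$$\sum_tq_t(\bar h_t+\beta\bar h_t^2)\le\sum_ew_e(h_e+\beta h_e^2)\le\phi^T(Q-Y)\phi+5\beta\sum_id_i\phi_i^4\le-\frac{\lambda^2}{\beta\Lambda}.$$

(b) If it is a certificate $Z$, then $(q,\,y-z)$ is feasible for (7). By (8), its value is at least $\Psi-\epsilon/2-5\lambda$. If $\lambda\le\epsilon/10$, the gap is at most $\epsilon$ and we stop. Otherwise we halve $\lambda$.

Throughout the run, $\lambda>\epsilon/20$ and $\Psi\ge\omega^*$. When a value $\lambda$ is first used, $\Psi-\omega^*\le\epsilon/2+10\lambda\le20\lambda$. For $\lambda=1$ this holds because $Q_t\bullet X\in[0,4]$, and afterwards it follows from (b). So at most $20\beta\Lambda/\lambda$ tilts use this value, and there are $\tilde O(\epsilon^{-2})$ iterations in all. Each takes $O(m)$ time besides its call to TiltOrCertify, and Theorem 2 gives the bound. ∎

The coloring relaxation and its dual are
$$\max\{\zeta: X\in\mathcal E,\ X_{ij}\le-\zeta\text{ on all edges}\},$$
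$$\min\Big\{\sum_i\hat u_i:\ q\ge0,\ \sum_eq_e=1,\ \operatorname{diag}(\hat u)+\tfrac12\sum_eq_eE_e\succeq0\Big\},$$
where $E_e$ is the adjacency matrix of the single edge $e$.

**Corollary 1.** *A feasible primal-dual pair for the coloring SDP with additive gap at most $\epsilon$ can be computed with high probability in time $\tilde O(m\epsilon^{-2}+m^{3/4}n^{1/4}\epsilon^{-5/2})$.*

*Proof.* Apply Theorem 4 with $Q_e=a_ea_e^T$, $\sigma_e=+1$ and $c_e=0$. Let $Q=\sum_eq_eQ_e$, $\zeta=1-\frac12\max_e\ell_e$ and $\hat u_i=\frac12(Q_{ii}-\hat y_i)$. The dual matrix equals $\frac12(Q-\operatorname{diag}(\hat y))\succeq0$. The gap is $\frac12(\max_e\ell_e-\sum_i\hat y_i)\le\epsilon/2$. ∎

## 6 Solving the convex subproblems by edge sampling

The only part of (6) that couples different coordinates is $\phi^TQ\phi$. We evaluate its gradient exactly once in a while, and in between we estimate the change from $n$ sampled edges.

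**Theorem 5.** *Let $P=Q+D$ with $D\succ0$ diagonal, and let $F(\phi)=\phi^TQ\phi+\sum_if_i(\phi_i)$. Suppose that each $f_i$ is $C^2$, that $f_i'$ can be evaluated in constant time, and that $\alpha P\preceq\nabla^2F\preceq\kappa P$ everywhere, where $0<\alpha\le1\le\kappa$. Let $\phi^*$ minimize $F$, and let $\xi\in(0,1)$. With probability at least $1-\xi$, one can find $\tilde\phi$ with $\|\tilde\phi-\phi^*\|_P\le\xi\|\phi^*\|_P$ in time*
$$\tilde O\big(\kappa^2(m+m^{3/4}n^{1/4}\alpha^{-1/2})\big),$$
*where $\tilde O$ also hides powers of $\log(\kappa/(\alpha\xi))$.*

*Proof.* We first build a preconditioner. The edges lighter than $\min_id_i/(100m)$ contribute at most $D/50$ to $Q$ in total. For the preconditioner only, drop them, and sparsify the rest by Fact 1 with accuracy $0.1$. Add $D$ and apply Fact 2. In $\tilde O(m)$ time we obtain an operator $N$ with
$$\tfrac12P^{-1}\preceq N\preceq2P^{-1}$$
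that can be applied in $\tilde O(n)$ time.

Next we choose the sampling probabilities, following [24]. The scores $\tau_e=w_ea_e^TP^{-1}a_e$ sum to $\operatorname{Tr}(QP^{-1})\le n$. Write $P=A^TA$, where $A$ has $O(m)$ nonzero entries. Then $w_e|ANa_e|^2$ is within a factor $4$ of $\tau_e$. A Johnson–Lindenstrauss sketch of $AN$ with $\tilde O(1)$ rows estimates all these numbers within a factor $2$, in $\tilde O(m)$ time. Normalizing the estimates gives probabilities $\pi_e\ge\tau_e/(64n)$. We allow all this preprocessing to fail with probability at most $\xi/2$.

Let $\hat Q$ be the average of $n$ independent copies of $w_ea_ea_e^T/\pi_e$, with $e$ drawn from $\pi$. Then $\mathbb E\hat Q=Q$, and for every $v$,
$$\mathbb E\|(\hat Q-Q)v\|_{P^{-1}}^2\le\frac1n\sum_e\frac{\tau_e}{\pi_e}\,w_e(a_e^Tv)^2\le64\,v^TPv.\tag{9}$$

From now on we use the Euclidean structure $\|v\|^2=v^TN^{-1}v$. In it, $F$ has gradient $N\nabla F$, and $F$ is $(\alpha/2)$-strongly convex and $2\kappa$-smooth. Set $\gamma=\max\{\alpha,\sqrt{n/m}\}\le2$. The function $G_c$ of Fact 3 is then $\gamma$-strongly convex and $4\kappa$-smooth.

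An *epoch* for $G_c$ starts at a point $\phi_0$, computes $Q\phi_0$, and iterates
$$\phi_{t+1}=\phi_t-\theta\Big[N\big(2Q\phi_0+2\hat Q_t(\phi_t-\phi_0)+f'(\phi_t)\big)+\gamma(\phi_t-c)\Big].$$
Here $\hat Q_t$ is a fresh sample, $f'$ acts coordinatewise, and $\theta=\gamma/(16\kappa^2+8192)$. A step takes $\tilde O(n)$ time and does not use $N^{-1}$. The bracket is an unbiased estimate of the gradient of $G_c$. By (9), its variance is at most
$$4\cdot2\cdot64\,\|\phi_t-\phi_0\|_P^2\le1024\|\phi_t-\phi_0\|^2.$$

Let $\rho_t$ be the expected squared distance from $\phi_t$ to the minimizer of $G_c$. Then
$$\rho_{t+1}\le(1-2\theta\gamma+16\kappa^2\theta^2)\rho_t+2048\,\theta^2(\rho_t+\rho_0)\le(1-\theta\gamma)\rho_t+\tfrac14\theta\gamma\rho_0.$$
After $\lceil2/(\theta\gamma)\rceil=O(\kappa^2m/n)$ steps, $\rho_t\le(e^{-2}+\frac14)\rho_0\le\rho_0/2$. An epoch therefore halves the expected squared distance in time $\tilde O(\kappa^2m)$. By smoothness and strong convexity, $O(\log(2\kappa/\alpha))$ epochs started at $c$ implement the procedure of Fact 3 with $\alpha'=\alpha/4$.

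Apply Fact 3 from the origin, with reduction factor $\alpha\xi^3/(2\kappa)$. The number of calls is
$$\tilde O\big(\sqrt{\gamma/\alpha}\big)=\tilde O\big(1+(n/m)^{1/4}\alpha^{-1/2}\big).$$
Since $F(0)-F(\phi^*)\le\frac\kappa2\|\phi^*\|_P^2$, the output satisfies $\mathbb E\|\tilde\phi-\phi^*\|_P^2\le\frac12\xi^3\|\phi^*\|_P^2$. Markov's inequality completes the proof. ∎

## A Details of TiltOrCertify

We prove Theorem 2. Recall that $\operatorname{Tr}D=1$, and put $P=Q+D$. A *round* is one execution of Lines 1–5.

**The outputs.** Suppose that Line 4 returns $u$, the clipped version of $\phi$. Clipping is odd and 1-Lipschitz, so $u^TQu\le\phi^TQ\phi$. If $|\phi_i|>1$, then $\psi(\phi_i)\ge\phi_i^2$, and $y_i\le d_i$ gives
$$y_iu_i^2-d_iu_i^4=y_i-d_i\ge(y_i-d_i)\phi_i^2\ge y_i\phi_i^2-d_i\psi(\phi_i).$$
The left side of (2) is thus at least $\Gamma(\phi)\ge\mu r/200$. Every phase has $\mu>\lambda/2$, so this is at least $\lambda^2/(10^7RJ)$, and $u$ is a tilt.

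Each update in Line 5 has trace at most $12\cdot901\,r$ and is at most $24D$. Hence, at all times,
$$\operatorname{Tr}Z\le\lambda/2,\qquad0\preceq Z\preceq24RJ\,D.\tag{10}$$
Neither conclusion depends on the accuracy of Lines 2 and 3.

Call a phase *successful* if it returns a tilt or ends with $H\succeq\frac32\mu D$. In the second case $Q-Y+Z\succeq-\frac\mu2D$, so the next phase starts with $H\succeq\mu D$ for its own value of $\mu$. The first phase starts this way because $Y\preceq D$. If all phases succeed and no tilt is returned, then $Q-Y+Z\succeq-2^{-J}D\succeq-\frac\lambda2D$. By (10), the output is then a certificate.

It remains to bound the time, and to show that a phase starting with $H\succeq\mu D$ succeeds with probability at least $1-\vartheta/J$.

**The running time.** Since $Z$ only grows, $H\succeq\mu D$ holds throughout such a phase. We also have $H\succeq Q-D$. Averaging these two bounds with weights $1-\mu/3$ and $\mu/3$ gives
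$$H\succeq\tfrac\mu3P.\tag{11}$$
By (10) and (11), Theorem 5 applies to (6), with or without the penalty, with $\alpha=2\mu/3>\lambda/3$ and $\kappa=16+48RJ=\tilde O(1)$. There are at most $pRJ=\tilde O(1)$ solver calls, and we show below that $\log(1/\xi)=\tilde O(1)$ suffices. This gives the stated time.

**One exact round.** Fix $Z$. Let $\phi(b)$ be the exact minimizer of (6), and let $x(b)=D^{1/2}\phi(b)$. The optimality condition is
$$H\phi+\tfrac12D\psi'(\phi)=\mu D^{1/2}b.\tag{12}$$
Subtract the conditions for two right-hand sides, and write $\delta$ for the differences. Since $\psi'$ is increasing, $\delta\phi^TH\,\delta\phi\le\mu\,\delta b^T\delta x$. With $H\succeq\mu D$ and (11), this gives
$$|\delta x|\le|\delta b|,\qquad\|\delta\phi\|_P\le\sqrt3\,|\delta b|.\tag{13}$$
As $\phi(0)=0$, we also have $|x|\le|b|$ and $\|\phi\|_P\le\sqrt3|b|$. The same bounds hold when the penalty is omitted.

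By the implicit function theorem applied to (12), the map $x(b)$ is $C^1$, with Jacobian
$$K_b=\mu D^{1/2}(H+\Delta_b)^{-1}D^{1/2}\preceq K,\qquad\Delta_b=\operatorname{diag}\big(6d_i\min\{\phi_i(b)^2,1\}\big).$$
Thus the Jacobian is exactly the matrix that $K$ would become if $\Delta_b$ were added to $Z$. Put $\Phi=\operatorname{Tr}K^p$ and $\Phi_b=\operatorname{Tr}K_b^p$.

**Lemma 2.** *Suppose that $H\succeq\mu D$ and $\Phi\ge(2/3)^p$. Fix $s>0$, let $b=sK^{(p-1)/2}g$ with $g\sim N(0,I)$, and let $B=\mathbb E|b|^2=s^2\operatorname{Tr}K^{p-1}$. With probability at least $1/400$, we have $|b|^2\le400B$ together with at least one of*
$$\Gamma(\phi(b))\ge\mu B/100,\qquad\Phi_b\le0.9\,\Phi.$$

*Proof.* Put $T=b^Tx-\frac12|b|^2$. Since $|x|\le|b|$, we have $T\le\frac12|b|^2$.

We first bound the gain by $T$. The function $\psi'$ is odd and convex on $[0,\infty)$, so $t\psi'(t)\ge2\psi(t)$ for all $t$. Multiplying (12) by $\phi^T$ therefore gives $\phi^TH\phi+\sum_id_i\psi(\phi_i)\le\mu b^Tx$. Since $Y-Q=-H+Z+2\mu D$ and $Z\succeq0$,
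$$\Gamma(\phi)\ge\mu(2|x|^2-b^Tx)=\mu T+2\mu|x-b/2|^2\ge\mu T.\tag{14}$$

Next we bound the potential. Let $v$ be a unit eigenvector of $K_b$, with eigenvalue $\nu$. Jensen's inequality and $K\succeq K_b$ give $v^TK^{p-1}v\ge(v^TKv)^{p-1}\ge\nu^{p-1}$. Multiplying by $\nu$ and summing over an eigenbasis gives $\Phi_b\le\operatorname{Tr}(K^{p-1}K_b)$.

The vector $b$ has covariance $s^2K^{p-1}$, and $x(b)$ has a bounded Jacobian. Gaussian integration by parts, which is Stein's identity [26], yields
$$s^2\,\mathbb E\Phi_b\le\mathbb E\operatorname{Tr}(s^2K^{p-1}K_b)=\mathbb E\,b^Tx=\mathbb ET+B/2.\tag{15}$$
By Hölder's inequality, $n^{1/p}\le1.01$ and $\Phi^{-1/p}\le3/2$,
$$\operatorname{Tr}K^{p-1}\le n^{1/p}\Phi^{1-1/p}\le1.515\,\Phi.$$
Hence $s^2\Phi\ge0.66B$.

Let $\mathcal G$ be the event that $T\ge B/100$ or $\Phi_b\le0.9\Phi$, and let $\rho$ be its probability. Outside $\mathcal G$ we have $s^2\Phi_b-T\ge0.584B$. On $\mathcal G$ we have $s^2\Phi_b-T\ge-\frac12|b|^2$. Since $\mathbb E|b|^4\le3B^2$, (15) and the Cauchy–Schwarz inequality give
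$$\tfrac12\ge0.584(1-\rho)-\tfrac12\sqrt{3\rho}.$$
The right side exceeds $0.51$ when $\rho\le1/200$, so $\rho>1/200$. By Markov's inequality, $|b|^2>400B$ has probability at most $1/400$. The lemma now follows from (14). ∎

**One computed round.** Suppose that $\Phi\ge(2/3)^p$. Since $K\preceq I$, we have $(2/3)^p\le\operatorname{Tr}K^{p-1}\le n$. So one of the $2p+1$ values of $k$ in Line 1 gives $r\le B<2r$, where $s^2=2^kr$. Condition on this value. With probability at least $1/800$, the event of Lemma 2 occurs and also $|g|^2\le800n$. Fix such a $g$, and note that $|b|^2\le800r$.

Run the solver with accuracy $\xi\le1/(2p)$. With probability at least $1/2$, all its calls in this round succeed. By (13), each computed product $Kv$ then has error at most $\sqrt3\,\xi|v|$. Since $K\preceq I$, the vector $\tilde b$ computed in Line 2 satisfies
$$|\tilde b-b|\le s\big((1+\sqrt3\xi)^p-1\big)|g|\le4p\xi s|g|.$$
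By (13) again, the vector $\tilde\phi$ computed in Line 3 satisfies
$$\|\tilde\phi-\phi(b)\|_P\le\sqrt3\big(|\tilde b-b|+\xi|\tilde b|\big)=O(\xi p\,2^{p/2}\sqrt n).$$
Choose $\xi$ so that this is at most
$$\eta=\min\Big\{\frac{\mu r}{2\cdot10^5},\ \sqrt{r\min_id_i}\Big\}.$$
This needs only $\log(1/\xi)=\tilde O(1)$. We treat the two alternatives of Lemma 2 in turn.

(i) Suppose that $\Gamma(\phi(b))\ge\mu B/100\ge\mu r/100$. We have $\nabla\Gamma(0)=0$, $-12P\preceq\nabla^2\Gamma\preceq2P$ and $\|\phi(b)\|_P\le\sqrt{2400r}\le49$. Hence $|\Gamma(\tilde\phi)-\Gamma(\phi(b))|\le600\eta\le\mu r/200$, and Line 4 returns a tilt.

(ii) Suppose that $\Phi_b\le0.9\Phi$ and that Line 4 does not return. Since $|D^{1/2}\tilde\phi|\le\sqrt{800r}+\eta\le30\sqrt r$, Line 5 updates $Z$. Since $|\tilde\phi_i-\phi_i(b)|^2\le r$,
$$\min\{\phi_i(b)^2,1\}\le2\min\{\tilde\phi_i^2,1\}+2r.$$
The update therefore dominates $\Delta_b$, and the new potential is at most $\Phi_b\le0.9\Phi$.

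**One phase.** We have shown that, while $\Phi\ge(2/3)^p$, each round returns a tilt or multiplies $\Phi$ by at most $0.9$, with conditional probability at least $1/(1600(2p+1))$. The potential starts at no more than $n$ and never increases within the phase. Since $n(0.9)^{4p}<(2/3)^p$, it takes at most $4p$ such rounds to return a tilt or to reach $\Phi<(2/3)^p$. The latter implies $K\preceq\frac23I$, that is, $H\succeq\frac32\mu D$.

By a Chernoff bound, the $R$ rounds of the phase suffice with probability at least $1-\vartheta/J$ when $C$ is large enough. A union bound over the $J$ phases proves Theorem 2. ∎
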